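# Collapsed variational inference with $L_{1/2}$ shrinkage does not prune factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational methods for Bayesian factor models are usually run with too many columns, in the expectation that maximizing the evidence lower bound (ELBO) will remove the surplus. We ask whether the collapsed ELBO for the $L_{1/2}$ shrinkage prior does so, and find that it does not. When the dimension is much larger than the sample size and the truncation level is large enough, its global maximizer keeps every column. This holds whatever the true number of factors, and however fast the shrinkage increases. On pure noise, the number of factors reported by credible intervals grows linearly with the truncation level, although the exact posterior discards all the columns. The cause is the nonconvex penalty. Among bridge priors with exponent $\alpha\le 2$, a one-column Gaussian approximation finds a spurious factor if and only if $\alpha<1$.

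## 1 Introduction

The number of latent factors in a factor model is rarely known. A common Bayesian remedy is to fit many columns under a prior that shrinks the later ones more heavily (Bhattacharya and Dunson, 2011; Legramanti et al., 2020). Liu, Zhou, Fan and Ke (2026) built such a prior from the $L_{1/2}$ density of Ke and Fan (2025). For large problems they integrate out the shrinkage parameters and approximate each row of the loading matrix by a multivariate $t$-distribution. A column counts as a factor if one of its credible intervals excludes zero.

Existing theory suggests that this should be safe. For Gaussian priors, Nakajima et al. (2013, 2015) found the global variational solution, showed that it removes weak components, and gave conditions for exact recovery of the rank. For general priors and free-form approximations, Wang and Stephens (2021) observed that the ELBO is conservative about adding a first factor, because the bound is exact when that factor is absent.

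Some failures are also known. Turner and Sahani (2011) explained that variational estimates are biased toward parameters at which the bound is tight, and this principle underlies our results. Ghorbani et al. (2019) proved that naive mean field, run at a known signal strength, can report structure when the signal is too weak to estimate. Harvey et al. (2026) showed that low-rank Gaussian approximations can overestimate the signal-to-noise ratio in regression. To our knowledge, the rank selected by a parametric approximation under a non-Gaussian shrinkage prior with learned column scales has not been determined.

In this paper we study the global maximizer of the ELBO of Liu et al. when $p\gg n$. Here the bound is not exact for an absent factor. Each of its loadings pays the divergence between the approximation and the prior, and further shrinkage does not reduce this cost. A column can reduce it by fitting noise. We show that the trade is profitable exactly when the bridge exponent is below one, and that the maximizer then makes it in every column. The results allow unknown noise variances, full scale matrices and learned degrees of freedom.

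Section 2 sets out the model and the objective. Section 3 computes the gain from fitting noise, Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Model and priors

### 2.1 Latent factor model

Let $X$ be the $n\times p$ data matrix, with columns $x_1,\dots,x_p$. The model truncated at $K$ factors is
$$
x_j=\eta B_j+\sigma_j\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,I_n).
$$
The $n\times K$ score matrix $\eta$ has independent standard normal entries and columns $\eta_k$. The vector $B_j\in\mathbb R^K$ is the $j$th row of the loading matrix $B$, and $\Omega=\operatorname{diag}(\sigma_j^2)$. For $0<\alpha\le2$, the prior is
$$
\pi(B_{jk}\mid\lambda_k)\propto\lambda_k^{1/\alpha}e^{-\lambda_k|B_{jk}|^\alpha},\qquad \lambda_k\sim\operatorname{Gamma}(a_k,b_k),\qquad \sigma_j^2\sim\operatorname{IG}(a_\sigma,b_\sigma).
$$
Liu et al. take $\alpha=1/2$, shape $a_k=a+k^{c_1}$ and rate $b_k=k^{-c_2}$. We allow any positive hyperparameters. These and $K$ are fixed as $n,p\to\infty$. Integrating out $\lambda$ gives
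$$
\pi(B)\propto\prod_kT_k^{-P_k},\qquad T_k=b_k+\sum_j|B_{jk}|^\alpha,\qquad P_k=\frac p\alpha+a_k .
$$

### 2.2 Collapsed variational inference

Under the approximation $q$, the rows of $B$, the rows of $\eta$ and the $\sigma_j^2$ are all independent. The law of $B_j$ is $q_j=t_{\nu_j}(\mu_j,S_j)$, that is,
$$
B_j\mid V_j\sim\mathcal N(\mu_j,V_jS_j),\qquad 1/V_j\sim\operatorname{Gamma}(\nu_j/2,\nu_j/2).
$$
We write $s_{jk}^2=(S_j)_{kk}$ and consider two families.

- The *Student family* has $\nu_j\in(2,\infty]$. This is the family of Liu et al. together with its Gaussian limit. We consider it for $\alpha<1$ and put $\iota_K=\log(1+K/2)$.
- The *Gaussian family* has $\nu_j=\infty$. We consider it for $\alpha\le2$ and put $\iota_K=0$.

Let $W=\mathbb E_q\eta$, with columns $w_k$. Let $M=\mathbb E_q\eta^\top\eta$, $c_j=\mathbb E_q\sigma_j^{-2}$ and $R_j=\mathbb E_q\|x_j-\eta B_j\|^2$. With $H$ denoting entropy, the ELBO is
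$$
\mathcal L(q)=-\frac12\sum_jc_jR_j-\operatorname{KL}(q(\eta)\|\pi(\eta))+\sum_jH(q_j)-\sum_kP_k\mathbb E_q\log T_k+\mathcal C, \tag{1}
$$
where $\mathcal C$ depends on $q$ only through $q(\Omega)$.

A global maximizer exists. Indeed, the divergence from the posterior has weakly compact sublevel sets, and independence is preserved by weak limits. A nondegenerate limit of the $q_j$ is a $t$-distribution with $\nu_j\ge2$, and $\nu_j=2$ is excluded because it gives $R_j=\infty$.

Put $N=a_\sigma+n/2$. At a maximizer, the usual mean-field equations make the rows of $\eta$ Gaussian with a common covariance $\Phi$, and
$$
\begin{gathered}
c_j=\frac{2N}{2b_\sigma+R_j},\qquad \Phi^{-1}=I_K+\sum_jc_j\mathbb E_qB_jB_j^\top,\\
R_j=\|x_j-W\mu_j\|^2+n\mu_j^\top\Phi\mu_j+\operatorname{tr}(M\operatorname{Cov}B_j).
\end{gathered}\tag{2}
$$

## 3 The gain from fitting noise

We begin with the problem faced by a single row. Let $G\sim\mathcal N(0,1)$ and $\gamma=\mathbb E|G|^\alpha$. The bridge density $\pi_*(x)\propto\exp\{-|x|^\alpha/(\alpha\gamma)\}$ is scaled so that its best Gaussian approximation is $\mathcal N(0,1)$. The remaining divergence $d_\alpha=\operatorname{KL}(\mathcal N(0,1)\|\pi_*)$ is about $0.19$ for $\alpha=1/2$.

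For $Q=t_\nu(m,S)$ in the chosen family and $\beta\sim Q$, define
$$
D(Q)=\operatorname{KL}(Q\|\pi_*^{\otimes K})-Kd_\alpha=\sum_k\frac{\mathbb E_Q|\beta_k|^\alpha-\gamma}{\alpha\gamma}-H(Q)+\frac K2\log(2\pi e).
$$
For $y\in\mathbb R^K$, a $K\times K$ matrix $A$ and $Y\sim\mathcal N(0,I_K)$, let
$$
J(y,A,Q)=\tfrac12\|y\|^2-\tfrac12\mathbb E_Q\|y-A\beta\|^2-D(Q),
$$
$$
\Psi_K(A)=\mathbb E\sup_QJ(Y,A,Q),\qquad \Delta_K=\sup_A\Psi_K(A).
$$
Thus $\Psi_K(A)$ is, up to a constant, the expected ELBO from regressing pure noise on $A$. For $K=1$ and the Gaussian family, we write $\Psi(\rho)=\Psi_1(\sqrt\rho)$ and $\Delta=\sup_{\rho\ge0}\Psi(\rho)$.

The exact expected log marginal likelihood is largest at $\rho=0$. The next theorem shows that the ELBO shares this property precisely when the penalty is convex.

**Theorem 3.1.**

*(a) If $0<\alpha<1$, then as $\rho\to0$,*
$$
\Psi(\rho)\ge\frac{(1-\alpha)(4-\alpha)}{4\alpha}\,\rho^2-O(\rho^3).
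$$
*In particular, $\Delta>0$.*

*(b) If $1\le\alpha\le2$, then $\Psi(\rho)<\Psi(0)=0$ for every $\rho>0$.*

For $L_{1/2}$ shrinkage the coefficient in (a) is $7/8$. Appendix A contains the proof.

## 4 Properties of the variational maximizer

### 4.1 General covariance matrices

Heavy tails might be expected to close the gap between the approximation and the prior. However, all $K$ loadings in a row share one mixing variable $V_j$. The next lemma shows that a large truncation level therefore forces most rows to be nearly Gaussian.

**Lemma 4.1.** *Let $\alpha<1$ and $2<\nu_0<\infty$, and fix $K$ above a threshold depending only on $\alpha$ and $\nu_0$. For all large $p$ and any data, every maximizer over the Student family has $\nu_j\le\nu_0$ for at most $(2/\alpha)K^{-\alpha/(4\nu_0)}p$ rows.*

We measure the size of the $k$th term of the factorization by
$$
\mathcal E_k=\mathbb E_q\big\|\eta_kB_{\cdot k}^\top\Omega^{-1/2}\big\|_F^2=\mathbb E_q\|\eta_k\|^2\sum_jc_j\mathbb E_qB_{jk}^2 .
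$$
For comparison, when $p/n\to\infty$, the leading rank-one term in the singular value decomposition of a standard Gaussian matrix has squared norm $(1+o(1))p$.

**Theorem 4.2.** *Let $\alpha<1$. Suppose the rows of $X$ are independent $\mathcal N_p(0,\Sigma_0)$, where $\Sigma_0\succeq\underline vI_p$ and $\max_j(\Sigma_0)_{jj}\le\overline v$ for fixed $\underline v,\overline v>0$. There are $c>0$ and $K_1$, depending only on $\alpha,\underline v,\overline v$, with the following property.*

*Fix any $K\ge1$ for the Gaussian family, or any $K\ge K_1$ for the Student family. If $n\to\infty$ and $p/n\to\infty$, then with probability tending to one every maximizer of (1) satisfies*
$$
\mathcal E_k\ge cp\qquad\text{and}\qquad \mathbb E_q\big[B_{\cdot k}^\top\Omega^{-1}B_{\cdot k}\big]\ge\frac{cp}{n+\alpha a_k}\qquad\text{for all }k\le K .
$$

The strength of every column thus diverges, and no fixed shrinkage schedule $(a_k,b_k)$ changes $c$. The condition on $\Sigma_0$ allows any number of true factors. It covers the covariance designs of both synthetic examples in Liu et al. Lemma 4.1 and Theorem 4.2 are proved in Appendix B.

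### 4.2 Pure noise

To see what the surplus columns report, we assume throughout this subsection that
$$
X\text{ has independent }\mathcal N(0,1)\text{ entries},\qquad n\to\infty,\qquad \frac p{n\log n}\to\infty. \tag{3}
$$
Let $m_0(X)$ be the marginal likelihood of the model with $B=0$. We first identify the optimal value of the ELBO.

**Theorem 4.3.** *For either family,*
$$\max_q\mathcal L(q)=\log m_0(X)+p(\Delta_K-Kd_\alpha)+o_P(p).$$

The proof also describes the limits of the maximizers, which leads to the following result. Call a loading *significant* if its equal-tailed credible interval under $q$, at a fixed level in $(0,1)$, excludes zero.

**Theorem 4.4.** *Let $\alpha<1$. There is $\delta>0$ such that, with probability tending to one, every maximizer has the following properties.*

*(a) At least $2\Delta K-2\iota_K$ columns each contain at least $\delta p$ significant loadings.*

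*(b) Every column has at least $\delta p$ indices $j$ with $\|w_k\|\,|\mu_{jk}|\ge\delta$. For the Student family, this part requires $K$ to exceed a threshold depending only on $\alpha$.*

By (a), the estimate $\hat K$ of Liu et al., evaluated at the maximizer, is at least $\Delta K$ for large $K$. The constant $\Delta$ does not depend on the credible level. The next theorem shows that the restriction $\alpha<1$ is sharp.

**Theorem 4.5.** *Take $K=1$ and the Gaussian family. The proportion of significant loadings at a maximizer tends to zero in probability if and only if $\alpha\ge1$.*

Finally, the spurious factors come from the approximation and are absent from the posterior itself.

**Theorem 4.6.** *Let $0<\alpha\le2$ and $\delta>0$. The exact posterior probability that some column has at least $\delta p$ indices $j$ with $\|\eta_k\|\,|B_{jk}|\ge\delta$ tends to zero in probability.*

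These four theorems are proved in Appendix C.

## 5 Conclusion and discussion

We have shown that in high dimensions the collapsed ELBO for $L_{1/2}$ shrinkage rewards columns that fit noise. For a one-column Gaussian fit, the Laplace prior is the exact boundary of this effect. Learning one degrees-of-freedom parameter per row does not remove it when $K$ is large.

The results concern the objective, and they do not contradict the simulations of Liu et al., where the correct number of factors was found. Their algorithm updates the locations and scale matrices through a quadratic minorant anchored at the current mean. That minorant lies strictly below the ELBO, so the fixed points of the algorithm need not be stationary for (1). Our results are also asymptotic. We have not computed $K_1$, and do not claim that $K=50$ exceeds it. In the regime of Theorem 4.2, however, an algorithm can prune a column only by missing the global maximum.

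Two questions remain. We do not know whether $\hat K=K$ under (3). Our proof would give this if every maximizer of $\Psi_K$ were nonsingular. We also do not know whether the positive conclusion of Theorem 4.5 extends to $K>1$ for $1\le\alpha<2$.

## Appendix A. Preliminary bounds and proof of Theorem 3.1

Write $\|\beta\|_\alpha^\alpha=\sum_k|\beta_k|^\alpha$ and
$$\mathcal P_k=P_k\mathbb E_q\log T_k-(p/\alpha)\log(p\gamma).$$
The positive constants $C$ and $c'$ may change from line to line.

**Lemma A.1.** *The following hold for either family. Parts (a)–(c) also allow $\nu=2$ in the Student family.*

*(a) If $Z\sim t_\nu(\mu,s^2)$, then $\mathbb E|Z|^\alpha\asymp|\mu|^\alpha+s^\alpha$. If $T=b+\sum_j|Z_j|^\alpha$ for such variables and $b\ge0$, then for $0<\theta<1/\alpha$,*
$$\mathbb E(T/\mathbb ET)^{-\theta}\le C,\qquad\text{and hence}\qquad \log\mathbb ET\le\mathbb E\log T+C.$$
*The constants depend only on $\alpha$ and $\theta$.*

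*(b) $H(t_\nu(m,S))=\mathbb E H(\mathcal N(m,VS))+I(\nu)$, where $I(\nu)\le\iota_K$. Also $\mathbb E\log V\ge0$.*

*(c) $D\ge0$ on Gaussian laws, with equality only at $\mathcal N(0,I_K)$. In general, $D(Q)\ge-\iota_K$ and $H(Q)\le C+(K/\alpha)\log\mathbb E_Q\|\beta\|_\alpha^\alpha$.*

*(d) Uniformly in $q$, $\ \mathcal P_k\ge\sum_j(\log s_{jk}+\frac12\mathbb E\log V_j)-o(p)$.*

*(e) If $B_{jk}=\tau\beta_j$ with $\tau\asymp n^{-1/2}$, then*
$$
\mathcal P_k\le p\log\tau+\sum_j\frac{\mathbb E|\beta_j|^\alpha-\gamma}{\alpha\gamma}+O\Big(n+\log p+\frac1p\sum_j\mathbb E|\beta_j|^\alpha\Big).
$$

*Proof.* (a) The standardized variable $\xi=(Z-\mu)/s$ has a uniformly bounded $\alpha$th moment. Its density is symmetric, unimodal and at most $\min\{1/2,1/(2|x|)\}$. This gives the first claim. For $0<r<1$ it also gives $\mathbb E|t+\xi|^{-r}\le C(1+|t|)^{-r}$, on splitting at $|t+\xi|=\max(1,|t|)/2$. Now $T/\mathbb ET$ is a convex combination of $1$ and the ratios $|Z_j|^\alpha/\mathbb E|Z_j|^\alpha$, and $x^{-\theta}$ is convex. The last claim follows from Jensen's inequality.

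(b) With $\psi$ the digamma function, the entropy formula for the $t$-distribution (Liu et al., Section 4.2) gives
$$
I(\nu)=\big[x\psi(x)-\log\Gamma(x)-x\big]_{\nu/2}^{(\nu+K)/2}.
$$
The derivative of the bracket is $x\psi'(x)-1\le1/x$, so $I(\nu)\le\log(1+K/\nu)$. Also $\mathbb E\log V\ge-\log\mathbb E(1/V)=0$.

(c) Hadamard's inequality reduces the Gaussian claim to $K=1$. There $\mathbb E|m+sG|^\alpha\ge\gamma s^\alpha$ and $(s^\alpha-1)/\alpha\ge\log s$, with equality only at $m=0$ and $s=1$ respectively. Part (b) then gives $D\ge-\iota_K$. The entropy bound holds because a product of bridge densities maximizes entropy for a given $\mathbb E\|\beta\|_\alpha^\alpha$.

(d) Given the $V_j$, the variables $|B_{jk}|$ are independent and stochastically larger than $e^{u_j}|G_j|$, where $u_j=\log(s_{jk}\sqrt{V_j})$ and the $G_j$ are independent standard normal. The function $u\mapsto\mathbb E\log\sum_je^{\alpha u_j}|G_j|^\alpha$ is convex and symmetric. With $\bar u$ the average of the $u_j$, it is therefore at least
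$$
\alpha\bar u+\mathbb E\log\sum_j|G_j|^\alpha=\alpha\bar u+\log(p\gamma)+o(1).
$$
The equality uses the law of large numbers, with uniform integrability from (a). Multiply by $p/\alpha$ and use $a_k\log T_k\ge a_k\log b_k$.

(e) Use $\log T_k\le\log t+T_k/t-1$ with $t=p\gamma\tau^\alpha$. ∎

**Proof of Theorem 3.1(a).** Let $h(t)=\mathbb E|t+G|^\alpha/\gamma$. This function is even and has a bounded sixth derivative. Differentiating the normal density, and using $\mathbb E|G|^{r+2}=(r+1)\mathbb E|G|^r$, gives
$$
h(t)=1+\frac\alpha2t^2-\frac{\alpha(2-\alpha)}{24}t^4+O(t^6).
$$
For $\rho\le\alpha/2$, take $Q=\mathcal N(m,s^2)$ with
$$
s=1+\rho\,d(y),\qquad m=\sqrt\rho\,ys,\qquad d(y)=\frac{(1-\alpha/2)y^2-1}\alpha. \tag{4}
$$
Then $s\ge1/2$, and Taylor expansion gives
$$
\begin{aligned}
J&=\rho y^2s-\frac\rho2s^2(1+\rho y^2)+\log s-\frac{s^\alpha h(\sqrt\rho\,y)-1}\alpha\\
&=\frac\rho2(y^2-1)+\rho^2\Big\{\frac\alpha2d(y)^2-\frac{y^2}2+\frac{2-\alpha}{24}y^4\Big\}+O\big(\rho^3(1+|y|)^C\big).
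\end{aligned}
$$
At $y=G$ the first term has mean zero. The expression in braces has mean
$$
\Big(\frac1\alpha-1+\frac{3\alpha}8\Big)-\frac12+\frac{2-\alpha}8=\frac{(1-\alpha)(4-\alpha)}{4\alpha}.\qquad∎
$$

We write $\tilde\Psi(\rho)$ for the expected value of $J$ under rule (4).

**Proof of Theorem 3.1(b).** The argument uses the concavity of the Gaussian ELBO under a convex penalty (Challis and Barber, 2013). It compares the variational variance with the linear response of the mean, in the sense of Giordano et al. (2015).

Let $\chi(x)=|x|^\alpha/(\alpha\gamma)$ and $b=\sqrt\rho\,y$. Then $J=bm-F(m,s)+1/\alpha$, where
$$
F(m,s)=\frac\rho2(m^2+s^2)+\mathbb E\chi(m+sG)-\log s
$$
is smooth and strongly convex. The maximizer $(m,s)$ is unique and smooth in $(b,\rho)$. It satisfies $0\le\partial_bm\le1/\rho$, and $m=0$ exactly when $b=0$.

Let $\varphi$ be the standard normal density and $g=(x-m)/s$. Consider the positive measure $s\varphi(g)\chi''(dx)$, which is a point mass at $x=0$ when $\alpha=1$. Let $\kappa>0$ be its total mass, and let $\langle\cdot\rangle$ denote averages after normalization. Gaussian integration by parts turns $\partial_sF=0$ into $\rho s^2+\kappa=1$. Hence $\kappa<1$, $s^2<1/\rho$, and
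$$
s^2\nabla^2F=\begin{pmatrix}1&\kappa\langle g\rangle\\ \kappa\langle g\rangle&2-\kappa+\kappa\langle g^2\rangle\end{pmatrix}.
$$

We claim that $|\langle g\rangle|\le|m|/s$. By symmetry, take $m\ge0$. Since $\chi''$ is even, pairing $x$ with $-x$ gives $\langle x\rangle\ge0$. Since $\chi''$ is nonincreasing in $|x|$, pairing $m+t$ with $m-t$ gives $\langle x\rangle\le m$. This proves the claim.

Implicit differentiation now yields
$$
\partial_bm=\big[(\nabla^2F)^{-1}\big]_{11}=s^2\Big(1+\frac{\kappa^2\langle g\rangle^2}{2-\kappa+\kappa\langle g^2\rangle-\kappa^2\langle g\rangle^2}\Big)\le s^2+\kappa^2m^2,
$$
because the denominator is at least one. The envelope theorem and Stein's identity, justified by the bounds on $\partial_bm$ and $s$, give
$$
\Psi'(\rho)=\tfrac12\mathbb E[\partial_bm-m^2-s^2]\le-\tfrac12\mathbb E[(1-\kappa^2)m^2]<0 .
$$

By Lemma A.1(c), $\Psi(0)=0$ and $D\ge\max\{0,c'|m|-C\}$. Thus $\limsup_{\rho\to0}\sup_QJ\le0$ for each $y$. Since $J\le y^2/2$, Fatou's lemma gives $\Psi(0+)\le0$, which completes the proof. ∎

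## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

In this appendix $\alpha<1$, $q$ is a maximizer, and $p$ is large enough that $P_k\le2p/\alpha$ for all $k\le K$.

### B.1 Optimality of one row

Put $\Lambda_k=P_k/\mathbb ET_k$ and $e_j=\sum_k\Lambda_k\mathbb E|B_{jk}|^\alpha$. Then
$$
\sum_je_j\le2Kp/\alpha. \tag{5}
$$
As a function of $q_j$ alone, the ELBO equals, up to a constant,
$$
-\frac{c_j}2R_j+H(q_j)-\sum_k\mathbb E\operatorname{pen}_{jk}(B_{jk}),\qquad \operatorname{pen}_{jk}(x)=P_k\mathbb E\log\Big(1+\frac{|x|^\alpha}{T_{k,-j}}\Big),
$$
where $T_{k,-j}=T_k-|B_{jk}|^\alpha$.

Suppose $e_j\le p/2$, so that $\mathbb ET_{k,-j}\ge\mathbb ET_k/2$. Lemma A.1(a) with $\theta=1$ and the subadditivity of $|x|^\alpha$ give the first bound below. Jensen's inequality gives the second.
$$
|\operatorname{pen}_{jk}(x+t)-\operatorname{pen}_{jk}(x)|\le C\Lambda_k|t|^\alpha,\qquad \operatorname{pen}_{jk}(x)\ge\tfrac12\min\{\Lambda_k|x|^\alpha,P_k\}. \tag{6}
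$$

Replace $B_j$ by $(B_j+\mu_j)/2$. This gains $\frac38c_j\operatorname{tr}(M\operatorname{Cov}B_j)$ in the first term, loses $K\log2$ in entropy, and adds at most $Ce_j$ to the penalty. Hence, with $C$ depending only on $\alpha$,
$$
c_j\operatorname{tr}(M\operatorname{Cov}B_j)\le C(K+e_j)\qquad\text{whenever }e_j\le p/2. \tag{7}
$$

For any row, replace $B_j$ by $B_j/2$ instead. The penalty does not increase, and by convexity the new value of $R_j$ is at most $(R_j+\|x_j\|^2)/2$. Hence $c_j(R_j-\|x_j\|^2)\le4K\log2\le3K$. Together with (2), this gives
$$
\frac{2N-3K}{2b_\sigma+\|x_j\|^2}\le c_j\le\frac{2N}{2b_\sigma+\operatorname{dist}(x_j,\operatorname{range}W)^2}. \tag{8}
$$

### B.2 Proof of Lemma 4.1

Constants here depend only on $\alpha$ and $\nu_0$. Let $\delta=\alpha/(4\nu_0)$. By (5), it suffices to rule out a row with $\nu_j\le\nu_0$ and $e_j\le K^{1+\delta}$.

For such a row, let $F(v)$ be the ELBO after replacing $q_j$ by $\mathcal N(\mu_j,vS_j)$. Up to a constant, $F(v)=\frac K2\log v-\mathcal U(v)$, where
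$$
\mathcal U(v)=\frac v2c_j\operatorname{tr}(MS_j)+\sum_k\mathbb E\operatorname{pen}_{jk}(\mu_{jk}+\sqrt v\,s_{jk}G).
$$
We have $F\le\mathcal L(q)$ everywhere, and $\mathbb E[\mathcal L(q)-F(V_j)]\le\iota_K$ by Lemma A.1(b).

Let $v_*=K^{1/\nu_0}$. Each of the intervals $[1,2]$ and $[v_*,2v_*]$ contains $V_j$ with probability at least $c'K^{-1/2}$. For large $K$, they therefore contain points $v_1$ and $v_2$ at which $F\ge\mathcal L(q)-K/10$.

Put $\theta=c_j\operatorname{tr}(MS_j)+\sum_k\Lambda_ks_{jk}^\alpha$. The inequality $F(2v_1)\le F(v_1)+K/10$ and (6) give
$$
K/5\le\mathcal U(2v_1)-\mathcal U(v_1)\le C\theta .
$$
The inequality $F(1)\le F(v_2)+K/10$, with (6) and (7), gives
$$
\mathcal U(v_2)\le\mathcal U(1)+K\log(2v_*)\le CK^{1+\delta}.
$$
For large $p$ we have $\Lambda_ks_{jk}^\alpha v_2^{\alpha/2}\le P_k$. The second bound in (6) then gives $\mathcal U(v_2)\ge c'\theta v_*^{\alpha/2}\ge c'K^{1+2\delta}$. These bounds are incompatible for large $K$. ∎

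### B.3 Proof of Theorem 4.2

We bound the cost of deleting column $k$, and then replace it by a column that fits a random projection of the residuals.

We use the following bounds of Davidson and Szarek (2001). The largest singular value of an $n\times m$ standard Gaussian matrix exceeds $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. For $m\le n$, the smallest falls below $\sqrt n-\sqrt m-t$ with at most the same probability.

*Step 1: the noise precisions.* Partition the columns of $X$ into groups of size between $n/8$ and $n/4$. Call a group good if its smallest squared singular value is at least $\underline vn/16$. Each group is good with probability at least $1-e^{-n/32}$. By Markov's inequality, with probability tending to one, all but $p/n$ columns lie in good groups and satisfy $\|x_j\|^2\le2\overline vn$. We work on this event.

Take any $2K$ columns of a good group and any subspace of dimension at most $K$. By the Eckart–Young theorem, their squared distances from the subspace sum to at least $K\underline vn/16$. So fewer than $2K$ columns in each good group have squared distance below $\underline vn/32$ from the range of $W$. By (8), all but $O(p/n)$ rows satisfy
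$$
\underline c:=1/(3\overline v)\le c_j\le\overline c:=33/\underline v. \tag{9}
$$
Every row satisfies $c_j\le N/b_\sigma$.

*Step 2: the cost of deletion.* Let $\zeta=\sum_jc_j\mathbb E[B_{jk}\eta_k^\top(x_j-\eta B_j)]$. Stationarity of (1) under rescaling $B_{\cdot k}$, and under rescaling $\eta_k$, gives respectively
$$
\zeta=\alpha P_k\mathbb E(1-b_k/T_k)-p\le\alpha a_k,\qquad \zeta=\mathbb E\|\eta_k\|^2-n .
$$
So $\mathbb E\|\eta_k\|^2\le n+\alpha a_k$, and the second claim of the theorem follows from the first. With $R_j^-=\mathbb E\|x_j-\sum_{l\ne k}\eta_lB_{jl}\|^2$, we also have
$$
\sum_jc_j(R_j^--R_j)=\mathcal E_k+2\zeta\le\mathcal E_k+2\alpha a_k. \tag{10}
$$

*Step 3: the residuals.* We will choose $c<1$, so we may assume $\mathcal E_k\le p$. Call row $j$ regular if (9) holds and each of
$$
e_j,\qquad nc_j\mu_j^\top\Phi\mu_j,\qquad c_j\|w_k\|^2\mu_{jk}^2
$$
is at most $\sqrt n$. By (5), (2) and the assumption, their sums over $j$ are at most $2Kp/\alpha$, $nK$ and $p$. Thus only $O(p/\sqrt n)$ rows are irregular.

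Let $r_j=x_j-\sum_{l\ne k}w_l\mu_{jl}$. By (2) and (7), $c_j\|r_j\|^2/n\to1$ uniformly over regular rows. Draw $u$ uniformly from the unit sphere of $\mathbb R^n$ and put $y_j=\sqrt{c_j}\,u^\top r_j$. Uniformly over regular rows, $y_j$ converges in law to $\mathcal N(0,1)$ and has bounded moments of every order.

*Step 4: the replacement.* By the proof of Theorem 3.1(a), we can choose $\rho>0$ and $c\in(0,1)$ with $\rho\overline c\le\alpha/2$ and $\tilde\Psi\ge3c$ on $[\rho\underline c,\rho\overline c]$. Put $\rho_j=\rho c_j$ and $\tau=\sqrt{\rho/n}$. For regular rows, define $(m_j,s_j)$ by (4) at $(\rho_j,y_j)$. For irregular rows, put $m_j=0$ and $s_j=(1+\rho_j)^{-1/2}$.

Given $\varepsilon\in(0,1)$ and $\nu_0\ge3$, construct a random member $q'$ of the family as follows.

- Keep $q(\Omega)$ and the joint law of the other score columns. Let $\eta_k\sim\mathcal N(\sqrt n\,u,\varepsilon I_n)$ independently of them.
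- For each row with $\nu_j<\nu_0$, draw $V_j$ from its law and replace $q_j$ by $\mathcal N(\mu_j,V_jS_j)$.
- In every row, set the $k$th location to $\tau m_j$ and the $k$th diagonal entry of the scale matrix to $\tau^2s_j^2$. Set the other entries in its $k$th row and column to zero.

Under $q'$ we have $B_{jk}=\tau\beta_j$, where $\beta_j$ has location $m_j$, scale $s_j$ and at least $\nu_0$ degrees of freedom. It is uncorrelated with the other loadings.

We now compare the terms of (1), averaging over the drawn $V_j$. The quantities $R_j^-$, and $\mathcal P_l$ for $l\ne k$, are unchanged. The divergence of the scores increases by at most $\frac n2(\varepsilon-\log\varepsilon)=o(p)$. The new residuals satisfy
$$
\frac{c_j}2(R_j^--R_j')=\sqrt{\rho_j}\,y_jm_j-\frac{1+\varepsilon}2\rho_j\mathbb E\beta_j^2 .
$$
By Fischer's determinant inequality and Lemma A.1(b), the entropy of row $j$ increases by at least
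$$
\log(\tau s_j)-\log s_{jk}-\tfrac12\mathbb E\log V_j-\iota_K\mathbf 1\{\nu_j<\nu_0\}.
$$
Apply Lemma A.1(d) to the old $\mathcal P_k$ and Lemma A.1(e) to the new one. Using (10) and averaging also over $u$, we obtain
$$
0\ge\mathbb E\mathcal L(q')-\mathcal L(q)\ge-\frac{\mathcal E_k}2+\sum_j\mathbb E_u\xi_j-\iota_K\#\{j:\nu_j<\nu_0\}-o(p), \tag{11}
$$
where
$$
\xi_j=\sqrt{\rho_j}\,y_jm_j-\frac{1+\varepsilon}2\rho_j\mathbb E\beta_j^2+\log s_j-\frac{\mathbb E|\beta_j|^\alpha-\gamma}{\alpha\gamma}.
$$

Irregular rows have $\xi_j\ge-C\log n$, so they cost $o(p)$ in total. For a regular row, $\xi_j$ differs from the value of $J$ under rule (4) by at most a fixed polynomial in $|y_j|$, times a factor that vanishes as $\varepsilon\to0$ and $\nu_0\to\infty$. We can therefore fix $\varepsilon$ and $\nu_0$, independently of $K$, so that $\mathbb E_u\xi_j\ge2c$ for all regular rows and all large $n$.

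By Lemma 4.1, we can then choose $K_1$ so that the counting term in (11) is at most $cp$ for $K\ge K_1$. This term is absent for the Gaussian family. Hence $\mathcal E_k\ge2cp-o(p)$. ∎

## Appendix C. Proofs of Theorems 4.3–4.6

Assume (3). For an $n\times K$ matrix $U$ with orthonormal columns, put $y_j=U^\top x_j$ and
$$
\omega_j=\frac{2N}{2b_\sigma+\|x_j\|^2},\qquad f_j(g)=-N\log\Big(1-\frac{\omega_jg}N\Big),\qquad \bar f_j=f_j\big(\|y_j\|^2/2\big).
$$
The function $f_j$ is increasing and satisfies $f_j(g)\ge\omega_jg$. It converges locally uniformly to the identity when $\omega_j\to1$.

The first part of the next lemma is the known fact that all low-dimensional projections of a large Gaussian sample look Gaussian (see Bickel et al., 2018).

**Lemma C.1.** *There are events $E_n$ with $\mathbb P(E_n)\to1$ such that the following holds along every sequence of data $X\in E_n$ and matrices $U$. For $j$ uniform on $\{1,\dots,p\}$, the pair $(y_j,\omega_j)$ converges in law to $(Y,1)$, and $\bar f_j$ is uniformly integrable.*

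*Proof.* Half-spaces of $\mathbb R^n$ have VC dimension $n+1=o(p)$, so their empirical probabilities converge uniformly. The Cramér–Wold device and the concentration of $\|x_j\|^2$ give the first claim.

The singular value bound of Section B.3 and a union bound show that, with probability tending to one,
$$
\sum_{j\in\mathcal J}\|y_j\|^2\le K\|X_{\mathcal J}\|_{\rm op}^2\le C\{n+|\mathcal J|\log(ep/|\mathcal J|)\} \tag{12}
$$
for every nonempty set $\mathcal J$ of columns and every $U$. Thus $\|y_j\|^2$ is uniformly integrable. To pass to $\bar f_j$, divide the indices into three classes.

- If $\|x_j\|^2\notin[n/2,2n]$, use $\bar f_j\le N\|x_j\|^2/(2b_\sigma)$. The sum of these bounds has expectation $o(p)$ and does not involve $U$.
- Among the remaining indices, those with $\|y_j\|^2\le n/4$ have $\bar f_j\le3\|y_j\|^2$ for large $n$.
- By (12), the others number at most $C(1+pe^{-c'n})$. Each has $\bar f_j\le Cn\log n$, so their sum is $o(p)$ by (3). ∎

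### C.1 Proof of Theorem 4.3

Put $\mathcal L_0=\log m_0(X)-pKd_\alpha$ and $g_j=(\|x_j\|^2-R_j)/2$. Optimize $q(\Omega)$ in (1), and apply Stirling's formula to the normalizing constant of $\pi(B)$. This gives
$$
\begin{aligned}
\mathcal L-\mathcal L_0={}&\sum_j\Big\{f_j(g_j)+H(q_j)-\frac K2\log(2\pi e)\Big\}\\
&-\sum_k\mathcal P_k-\operatorname{KL}(q(\eta)\|\pi(\eta))+O(\log p).
\end{aligned}\tag{13}
$$

*Lower bound.* Fix $A$, $\varepsilon>0$ and a measurable rule $y\mapsto Q_y$ taking finitely many values. Let $U$ consist of the first $K$ coordinate vectors. Let $\eta$ be Gaussian with mean $\sqrt n\,UA$ and row covariance $\varepsilon I_K$, so that its divergence is $O(n)$. Take $B_j=\beta_j/\sqrt n$ with $\beta_j\sim Q_{y_j}$.

By $f_j(g)\ge\omega_jg$, Lemma A.1(e) and the law of large numbers,
$$
\frac{\mathcal L-\mathcal L_0}p\ge\mathbb EJ(Y,A,Q_Y)-O(\varepsilon)-o_P(1).
$$
Such rules approximate $\Psi_K(A)$, by monotone convergence over a countable dense subset of the family. After shrinking $E_n$, while keeping $\mathbb P(E_n)\to1$, we therefore have on these events
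$$
\liminf\frac{\max\mathcal L-\mathcal L_0}p\ge\Delta_K\ge0. \tag{14}
$$

*Upper bound.* Take any sequence of data in $E_n$ and corresponding maximizers. Define the column scales $\ell_k>0$ by
$$\alpha\log\ell_k=\mathbb E\log\{T_k/(p\gamma)\}.$$
Let $Q_j$ be the law of $\beta_j=(B_{jk}/\ell_k)_{k\le K}$. Choose $U$ whose range contains that of $W$, and put $A_n=U^\top W\operatorname{diag}(\ell_k)$.

Since $\mathcal P_k\ge p\log\ell_k+a_k\log b_k$, equation (13) gives
$$
\frac{\mathcal L-\mathcal L_0}p\le\frac1p\sum_j\Big\{f_j(g_j)+H(Q_j)-\frac K2\log(2\pi e)\Big\}+o(1). \tag{15}
$$
Jensen's inequality in $\eta$ gives
$$g_j\le\tfrac12\|y_j\|^2-\tfrac12\mathbb E\|y_j-A_n\beta_j\|^2.$$

By Lemma A.1(a), $p^{-1}\sum_j\mathbb E\|\beta_j\|_\alpha^\alpha\le C$. So the locations and scale matrices of the $Q_j$ are tight for uniform $j$. Along a subsequence, $y_j$ and the parameters of $Q_j$ converge jointly in law to $Y$ and the parameters of a random law $Q=t_\nu(m,S)$, with $\nu\in[2,\infty]$. By Skorokhod's representation, we may treat this convergence, and that of $\omega_j$, as almost sure.

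The positive parts of the summands in (15) are uniformly integrable, by Lemmas C.1 and A.1(c). Fatou's lemma therefore bounds their limiting average from above.

Where $S$ is singular, $H(Q_j)\to-\infty$. So (14) forces $S$ to be nonsingular almost surely. If $\|A_n\|\to\infty$ along a subsequence, then $f_j(g_j)\to-\infty$ almost surely, again contradicting (14). We may thus assume $A_n\to A$.

We next show that $\mathbb E\,\mathbb E_Q|\beta_k|^\alpha\le\gamma$. The variable $\bar T=T_k/(p\ell_k^\alpha)$ has $\mathbb E\log\bar T=\log\gamma$, so $\mathbb E\bar T\ge\gamma$. By Lemma A.1(a), the negative part of $\log\bar T$ is uniformly integrable. For each $L$, independence of the rows gives
$$
\bar T\ge\frac1p\sum_j\min(|\beta_{jk}|^\alpha,L)\longrightarrow\mathbb E\,\mathbb E_Q\min(|\beta_k|^\alpha,L)
$$
in $q$-probability. Apply Fatou's lemma to $\log\bar T$ and let $L\to\infty$ to obtain the claim.

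The claim and Fatou's lemma in (15) now yield
$$
\limsup\frac{\mathcal L-\mathcal L_0}p\le\mathbb EJ(Y,A,Q)\le\Psi_K(A)\le\Delta_K .
$$
Allowing $\nu=2$ does not change $\sup_QJ$, because then $J=-\infty$ if $A\ne0$, while $J$ is continuous in $\nu$ if $A=0$. Every subsequence has a further subsequence of this kind, so (14) completes the proof. ∎

Equality holds throughout the last display. Hence every such limit satisfies
$$
\Psi_K(A)=\Delta_K,\qquad Q\text{ maximizes }J(Y,A,\cdot)\text{ almost surely}. \tag{16}
$$

### C.2 Proof of Theorem 4.4

If no $\delta$ works, there is a subsequence of data in $E_n$ and maximizers along which the conclusion fails with $\delta\to0$. Extract a limit $(A,Y,Q)$ satisfying (16). We show that this limit forces the conclusion for some fixed $\delta>0$.

*(a)* Taking a diagonal matrix and product Gaussian laws shows that $\Delta_K\ge K\Delta$. On the other hand, $J(y,A,Q)$ is at most $\iota_K$ plus half the squared norm of the projection of $y$ onto the range of $A$. Hence
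$$
\operatorname{rank}A\ge2\Delta K-2\iota_K. \tag{17}
$$

Choose $z$ larger than the credible quantile of every standard $t$-distribution with $\nu\ge2$. Let
$$
\mathcal S=\big\{k:\mathbb P\big(|m_k|>z\sqrt{S_{kk}}\big)>0\big\}.
$$
By the portmanteau theorem, each column in $\mathcal S$ has a proportion of significant loadings bounded away from zero. By (17), it suffices to prove that the columns of $A$ indexed by $\mathcal S$ span its range.

Fix $u\ne0$ in that range. Let $v^0$ minimize $\|v\|_\alpha^\alpha$ subject to $Av=u$. For every $L$, the event $\|Y-Lu\|\le1$ has positive probability. So there are a point $y_L$ with $\|y_L-Lu\|\le1$ and a maximizer $Q_L$ of $J(y_L,A,\cdot)$ whose parameters satisfy
$$
|m_{L,k}|\le z\sqrt{S_{L,kk}}\qquad(k\notin\mathcal S). \tag{18}
$$
Comparison with $\mathcal N(Lv^0,I_K)$ gives
$$
\tfrac12\mathbb E_{Q_L}\|y_L-A\beta\|^2+D(Q_L)\le\frac{L^\alpha\|v^0\|_\alpha^\alpha}{\alpha\gamma}+O(1).
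$$
By Lemma A.1(c), it follows that as $L\to\infty$,
$$
\mathbb E_{Q_L}\|u-A\beta/L\|^2\to0,\qquad \limsup\mathbb E_{Q_L}\|\beta/L\|_\alpha^\alpha\le\|v^0\|_\alpha^\alpha .
$$

Along a subsequence, $m_L/L\to v^*$, $S_L/L^2\to S^*$ and the degrees of freedom converge. The limiting law of $\beta/L$ is carried by $\{v:Av=u\}$, and its mean value of $\|v\|_\alpha^\alpha$ is at most the minimum on that set. It is therefore carried by the set of minimizers, which is bounded. A possibly degenerate $t$ or Gaussian law with bounded support is a point mass, so $S^*=0$.

Now (18) gives $v_k^*=0$ for $k\notin\mathcal S$. Since $Av^*=u$, this proves (a).

*(b)* The product $\|w_k\|\,|\mu_{jk}|$ equals the norm of the $k$th column of $A_n$ times the absolute $k$th location of $Q_j$. It therefore suffices to show that $A_{\cdot k}\ne0$ and $\mathbb P(m_k\ne0)>0$.

Suppose $A_{\cdot k}=0$. Choose a unit vector $u$ orthogonal to the range of $A$, and fix $\rho=\rho(\alpha)$ with $\tilde\Psi(\rho)>0$. Replace $A_{\cdot k}$ by $\sqrt\rho\,u$. Modify $Q$ as in Step 4 of Section B.3, with $\tau=1$ and with rule (4) evaluated at $(\rho,u^\top Y)$.

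Removing the old coordinate costs nothing, because Lemma A.1(c) in one dimension gives
$$
\frac{\mathbb E_Q|\beta_k|^\alpha-\gamma}{\alpha\gamma}-\frac12\log S_{kk}-\frac12\mathbb E\log V=\mathbb E_VD\big(\mathcal N(m_k,VS_{kk})\big)\ge0 .
$$
For a large $\nu_0=\nu_0(\alpha)$, the comparison in that step then shows that $\mathbb EJ$ increases by at least
$$
\tilde\Psi(\rho)/2-\iota_K\mathbb P(\nu<\nu_0).
$$
This is positive for the Gaussian family. By Lemma 4.1, it is also positive for the Student family when $K$ is large. This contradicts (16), so $A_{\cdot k}\ne0$.

Suppose next that $m_k=0$ almost surely. Let
$$
\Upsilon(y)=\inf_Q\big\{\tfrac12\mathbb E_Q\|y-A\beta\|^2+D(Q)\big\}.
$$
The function $\|y\|^2/2-\Upsilon(y)$ is finite and convex, so $\Upsilon$ is locally Lipschitz. For almost every $y$, the infimum is attained at a law with $m_k=0$.

Shift the $k$th location of that law by $t$. This changes $D$ by $o(t)$, since the penalty is an even differentiable function of $t$. Hence $\Upsilon(y+tA_{\cdot k})\le\Upsilon(y)+o(t)$ for both signs of $t$. The derivative of $\Upsilon$ along $A_{\cdot k}$ therefore vanishes almost everywhere, and $\Upsilon$ is constant on every line in that direction.

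But by Lemma A.1(a) and (c), an upper bound on $\Upsilon(y)$ bounds both $\|m\|$ and $\|y-Am\|$ for a nearly optimal law. It therefore bounds $\|y\|$. This is a contradiction. ∎

### C.3 Proof of Theorem 4.5

For $\alpha<1$, apply Theorem 4.4(a), noting that $2\Delta>0$ and $\iota_1=0$.

For $1\le\alpha\le2$, Theorem 3.1(b) and (16) force $A=0$ in every limit. Then $Q=\mathcal N(0,1)$ almost surely, by Lemma A.1(c). The empirical law of $\mu_{j1}/s_{j1}$ thus converges to a point mass at zero. ∎

### C.4 Proof of Theorem 4.6

Write $B_{jk}=\lambda_k^{-1/\alpha}\beta_{jk}$. Under the prior, the $\beta_j$ are independent of $(\eta,\lambda)$ and of each other, with a fixed symmetric product law $\pi_1$. Write $\eta\operatorname{diag}(\lambda_k^{-1/\alpha})=UA$, where $U$ has orthonormal columns.

After integrating out $\Omega$, the likelihood divided by $m_0(X)$ is
$$
\exp\sum_jf_j\big(y_j^\top A\beta_j-\|A\beta_j\|^2/2\big).
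$$
On $E_n$ this is at most $\exp\sum_j\bar f_j\le e^{Cp}$. Let $L_j$ be the integral of its $j$th factor against $\pi_1$.

*The denominator.* Jensen's inequality gives $\log L_j\ge-C\omega_j\|A\|^2$, and $\sum_j\omega_j\le2p$ with probability tending to one. For each fixed $\varepsilon>0$, the event $\|A\|\le\varepsilon$ has prior probability at least $e^{-O(n)}$. Indeed, it is enough that $\|\eta\|_F^2\le2nK$ and that every $\lambda_k$ exceeds a large multiple of $n^{\alpha/2}$. Since $\varepsilon$ is arbitrary, the posterior denominator is at least $e^{-o(p)}$.

*Large $A$.* Along any sequence with $A\to A_\infty\ne0$, Lemma C.1 and Fatou's lemma give
$$
\limsup\frac1p\sum_j\log L_j\le-\operatorname{KL}\big(\mathcal N(0,I_K)\,\big\|\,\text{law of }Y+A_\infty\beta\big)<0,
$$
where $\beta\sim\pi_1$ is independent of $Y$. If $\|A\|\to\infty$, the limit is $-\infty$. By compactness, for large $n$ we have $\prod_jL_j\le e^{-c'p}$ uniformly over $\|A\|\ge\varepsilon$, with $c'$ depending on $\varepsilon$. This region has vanishing posterior probability.

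*Small $A$.* If $\|A\|\le\varepsilon$, the event in the theorem requires at least $\delta p$ entries of some column to satisfy $|\beta_{jk}|\ge\delta/\varepsilon$. Its prior probability is at most
$$
K2^p\,\pi_1(|\beta_1|\ge\delta/\varepsilon)^{\delta p}.
$$
For small $\varepsilon$ this is below $e^{-(C+1)p}$, where $e^{Cp}$ is the likelihood bound above. So its posterior probability also vanishes. ∎
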